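# A Hessian View of the Limits of Preconditioning in Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The outer-product Hessian of a linear convolutional neural network (CNN) with $d$ input pixels and $K$ outputs has rank at most $Kd$. Singh, Hofmann and Schölkopf, who proved this, read the rank as an effective dimension. They also asked whether the structure of the Hessian can explain or improve preconditioners such as K-FAC. We determine how far both ideas go for random networks with $L$ layers of small filters, in any spatial dimension and above a constant width. The rank bound is attained, yet the effective dimension of a wide network is only $\sqrt d$ up to logarithmic factors. Recovering the other directions costs width. Every layerwise preconditioner leaves a condition number $e^{\Omega(L)}$ unless there are $\Omega(\sqrt d)$ channels, and every Kronecker-factored one does so unless there are $\Omega(d)$ channels. Both thresholds are optimal up to constant factors.

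## 1. Introduction

Second-order methods in deep learning rely on two shortcuts. They treat the layers separately, and they replace the block of each layer by a Kronecker product. In a fully-connected linear network these shortcuts are nearly free: with as many hidden units as outputs, K-FAC achieves a condition number of at most $L$.

Table 1 shows what happens in a linear CNN. Each shortcut now has its own width threshold, and below it *every* preconditioner that takes the shortcut fails by an exponential margin. What sets these thresholds?

| Preconditioner | Side of largest dense factor | All have condition number $\ge e^{cL}$ if | One has condition number $1$ if |
|---|---|---|---|
| Diagonal | $1$ | $m\le e^{cL}$ | |
| Kronecker-type | $\asymp m$ | $m\le c\,d$ | $m\ge d$ |
| Layerwise | $\asymp m^2$ | $m\le c\sqrt d$ | $m\ge C\sqrt d$ |
| Unrestricted | $\asymp Lm^2$ | $m\le c\sqrt{d/L}$ | $m\ge C\sqrt{d/L}$ |

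**Table 1.** Preconditioning a Gaussian linear CNN with $m\ge C$ channels, $L$ layers and $d$ pixels.

The second column holds the answer. In each of the last three rows, preconditioning becomes possible when the side of a single dense factor reaches the order of the Hessian rank $Kd$. Factoring the preconditioner therefore cannot avoid a dense matrix of that size.

## 2. Related Work

**Hessian rank.** Singh et al. (2021) bounded the Hessian rank of fully-connected linear networks. Singh et al. (2023) carried this over to CNNs through a Toeplitz representation, and closed with the question on preconditioners that we address. Zhao et al. (2024) gave upper bounds on the unpreconditioned condition number, with an extension to convolutions.

**Structured preconditioners.** K-FAC (Martens & Grosse, 2015) was adapted to convolutions by Grosse & Martens (2016). Its relatives include Shampoo (Gupta et al., 2018), EKFAC (George et al., 2018) and SOAP (Vyas et al., 2024). Its blocks are exact in fully-connected linear networks (Bernacchia et al., 2018) and in two linear weight-sharing settings (Eschenhagen et al., 2023). Layerwise approximations can also match natural gradient in very wide fully-connected networks (Karakida & Osawa, 2020). Recent work examines how particular optimizers interact with convolutions (Boissin et al., 2026; Ding et al., 2026). We know of no earlier width threshold that holds for a whole class of preconditioners on CNNs.

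**Receptive fields.** Luo et al. (2016) showed that the influence of input pixels on a deep CNN has a Gaussian profile of width $\sqrt L$. Our Lemma 1 is a version of their observation. We describe linear CNNs by products of polynomials, as do Kohn et al. (2022).

**Our contributions:**

(1) We prove lower bounds for all diagonal, Kronecker-type and layerwise preconditioners, even those chosen with full knowledge of the weights. For the last two classes we give matching constructions.

(2) We show that the bound $Kd$ of Singh et al. (2023) cannot be improved as a bound on the rank. As a bound on the effective dimension of wide networks, it improves by a square root and no further.

(3) The main tool is a least singular value bound for products of random matrix polynomials. It is needed because the Gaussian profile does not by itself limit a preconditioner, which can cancel the centre of the profile and amplify the rest. Above our thresholds, that is what happens.

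## 3. Setup and Background

**Notation.** Fix the spatial dimension $\nu\ge1$, the filter side $k\ge2$ and the number of outputs $K$. Positive constants $c,C$ depend only on these and may change from line to line. We assume $m,L\ge C$ throughout. For a polynomial, or an array of polynomials, $\|\cdot\|$ is the Euclidean norm of all coefficients. On $\mathbb R^\nu$, $|\cdot|$ is the maximum norm.

**Setting.** The network has $L$ linear convolutional layers, with stride one and no padding or biases. There is one input channel, and each hidden layer has $m$ channels. Every filter is supported on $A=\{0,\dots,k-1\}^\nu$. The input grid is $\{0,\dots,n\}^\nu$ with $n=L(k-1)$, so there is a single output position and
$$d=(n+1)^\nu\asymp L^\nu .$$
For $\nu=1$ this is the architecture of Singh et al. (2023) with equal filter sizes. The $p$ weights are independent $\mathcal N(0,\sigma^2)$ with $\sigma^2=1/(k^\nu m)$. The loss is the mean-squared error, and the inputs have identity covariance.

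**Hessian.** The loss Hessian is the sum $\mathbf H_O+\mathbf H_F$ of the outer-product and functional Hessians. We study $\mathbf H_O$, which is the matrix K-FAC approximates and is the whole Hessian at zero residual. Here $\mathbf H_O=\mathbf J^\top\mathbf J$, where $\mathbf J=(\mathbf J_1,\dots,\mathbf J_L)\in\mathbb R^{Kd\times p}$ is the Jacobian of the end-to-end linear map.

A *preconditioner* is a $p\times p$ matrix $\mathbf M\succeq0$. Let $\lambda_1\ge\dots\ge\lambda_{Kd}$ be the eigenvalues of $\mathbf J\mathbf M\mathbf J^\top$, which has the same nonzero spectrum as $\mathbf M\mathbf H_O$. Put
$$\kappa(\mathbf M\mathbf H_O)=\lambda_1/\lambda_{Kd},\qquad \operatorname{rk}_\varepsilon(\mathbf M\mathbf H_O)=\#\{i:\lambda_i>\varepsilon\lambda_1\},$$
with $\kappa=\infty$ if $\lambda_{Kd}=0$. A different input covariance changes each ratio $\lambda_1/\lambda_i$ by at most its own condition number.

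### 3.1 Background

**Why the numerical rank?** Singh et al. (2023) motivate the rank as the limit of the effective dimension of MacKay (1992). With the regularizer measured relative to $\lambda_1$, this dimension is $\sum_i\lambda_i/(\lambda_i+\varepsilon\lambda_1)$. It lies between $\frac12\operatorname{rk}_\varepsilon$ and $\operatorname{rk}_{\varepsilon/(Kd)}+1$, so it is enough to study $\operatorname{rk}_\varepsilon$.

## 4. Polynomial Framework for CNN Hessians

**Warmup.** Take $\nu=m=K=1$ and $k=2$. The end-to-end filter is $\prod_l(a_l+b_lz)$. Its middle coefficient has $\binom{L}{\lfloor L/2\rfloor}$ terms, while its constant coefficient has one. A typical change of the weights thus moves the central pixels far more than the outer ones. To move only the outer pixels, one needs an exponentially accurate cancellation.

### 4.1 Jacobians and preconditioners

Encode layer $l$ as $\mathbf W_l(z)=\sum_{a\in A}\mathbf W_{l,a}z^a$, where $z=(z_1,\dots,z_\nu)$. We call real polynomial matrices and vectors with exponents in $A$ *filter matrices* and *filter vectors*. The weights that the network gives to pixel $\alpha$ form the coefficient of $z^\alpha$ in $\mathbf W_L\cdots\mathbf W_1$. Hence
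$$\mathbf J_l\mathbf X=\mathbf V_l^\top\mathbf X\,\mathbf u_l,\qquad \mathbf u_l=\mathbf W_{l-1}\cdots\mathbf W_1,\qquad \mathbf V_l^\top=\mathbf W_L\cdots\mathbf W_{l+1}. \tag{1}$$

A preconditioner is **layerwise** if it is block diagonal with one block per layer. Each block is then a finite sum of terms $\operatorname{vec}(\mathbf X)\operatorname{vec}(\mathbf X)^\top$ with filter matrices $\mathbf X$, which we call its *atoms*. A layerwise preconditioner is

- **Kronecker-type** if the atoms can be taken of the form $\mathbf X=\mathbf b(z)\mathbf a(z)^\top$, with filter vectors $\mathbf a,\mathbf b$;
- **diagonal** if each atom can be taken to have a single nonzero weight.

The Kronecker-type class contains every sum of Kronecker products of positive semidefinite factors that separate output channels from input channels. It also contains every positive semidefinite matrix that is diagonal in such a product basis. It therefore includes block-diagonal K-FAC, Shampoo, EKFAC and SOAP, with any damping, exponent and layerwise learning rates. All three classes absorb a change in the variance of a layer, so our choice of $\sigma$ does not affect Table 1.

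### 4.2 Towers

A *tower of height $h$* is a random vector of $m$ polynomials distributed as the product of the first $h$ hidden layers. The tower of height $0$ is the scalar $1$. In (1), $\mathbf u_l$ and any one column of $\mathbf V_l$ are independent towers.

Let $\bar\alpha_h$ be the point with all coordinates $h(k-1)/2$, and put $\tau=(mL)^{-\nu-4}$.

**Lemma 1.** *With probability at least $1-\tau$, the coefficients of a tower $\mathbf u$ of height $h\le L$ satisfy*
$$\|\mathbf u_\alpha\|\le C\tau^{-1/2}\exp(-c|\alpha-\bar\alpha_h|^2/L)\quad\text{for all }\alpha .$$

The next result limits how much cancellation is possible. Cut each circle of the torus $\mathbb T^\nu$ into $R$ equal arcs, and call the resulting $R^\nu$ pieces *$R$-cubes*. Let $\|f\|_S$ be the root mean square of $f$ on a cube $S$. For $R=1$ it equals $\|f\|$. Write
$$\Lambda(t,R)=t\log(eR)+L/m+\log(mL).$$

**Proposition 2.** *There is a constant $C_0$ with the following property. Fix an $R$-cube $S$, and let $\mathbf u$ be a tower with height in $[C_0m^{1/\nu},L]$. Each statement below holds with probability at least $1-Cm\tau$.*

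*(i) Every filter vector $\mathbf a$ satisfies $\|\mathbf a^\top\mathbf u\|_S\ge e^{-C\Lambda(m^{1/\nu},R)}\|\mathbf a\|$.*

*(ii) If $\mathbf v$ is an independent tower with height in $[C_0m^{2/\nu},L]$, then every filter matrix $\mathbf X$ satisfies $\|\mathbf v^\top\mathbf X\mathbf u\|_S\ge e^{-C\Lambda(m^{2/\nu},R)}\|\mathbf X\|$.*

Both proofs are in Appendix B. For Proposition 2, we add rows to the top layer and bound a determinant by comparison with a sub-network of delay lines. This shows that few singular values are small. Removing the added rows at random then eliminates those few.

## 5. Key Results on Preconditioning CNNs

The proofs for this section are in Appendix C. We first check that the eigenvalues we will show to be small are not zero.

**Proposition 3.** *The following hold almost surely.*

*(a) If $m\ge C\sqrt{d/L}$, then $\operatorname{rk}(\mathbf H_O)=Kd$.*

*(b) If $m\ge C\sqrt d$, then $\mathbf J_{\lceil L/2\rceil}$ is onto.*

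*(c) If $m\ge d$, then $\mathbf J_L$ is onto.*

Since $\operatorname{rk}(\mathbf H_O)\le p\le CLm^2$, the width in (a) is optimal up to a constant. With $\mathbf M=\mathbf H_O^+$, this gives the last row of Table 1. Our main estimate is the following.

> **Theorem 4.** Put $t=1$ for the diagonal class, $t=m^{1/\nu}$ for the Kronecker-type class and $t=m^{2/\nu}$ for the layerwise class. Suppose $t\le L$. With probability at least $1-L^{-2}$, for every $\varepsilon\in(0,1)$ there is a subspace $\mathcal E\subseteq\mathbb R^{Kd}$ of codimension at most
> $$C\sqrt d\,\Big(t\log\frac{eL}{t}+\frac Lm+\log\frac{mL}{\varepsilon}\Big)^{\nu/2} \tag{2}$$
> such that $\mathbf y^\top\mathbf J\mathbf M\mathbf J^\top\mathbf y\le\varepsilon\lambda_1\|\mathbf y\|^2$ for all $\mathbf y\in\mathcal E$ and all $\mathbf M$ in the class. In particular, (2) bounds $\operatorname{rk}_\varepsilon(\mathbf M\mathbf H_O)$ for every such $\mathbf M$.

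The bound (2) stays below $Kd$ until $t$ is a constant fraction of $L$. This yields the thresholds with no logarithmic loss.

> **Theorem 5.**
>
> (a) Consider the diagonal class with $m\le e^{cL}$, the Kronecker-type class with $m\le cd$, or the layerwise class with $m\le c\sqrt d$. With probability at least $1-L^{-2}$, every $\mathbf M$ in the class has
> $$\kappa(\mathbf M\mathbf H_O)\ge e^{cL}.$$
> In fact, at least half of the $Kd$ eigenvalues are at most $e^{-cL}\lambda_1$.
>
> (b) If $m\ge C\sqrt d$, then almost surely some layerwise $\mathbf M$ has $\kappa=1$. The blocks $(\mathbf J_l^\top\mathbf J_l)^+$ give $\kappa\le L$.
>
> (c) If $m\ge d$, then almost surely some Kronecker-type $\mathbf M$ has $\kappa=1$. Undamped K-FAC gives $\kappa\le Ld$.

So for $C\sqrt d\le m\le cd$, the exact layerwise blocks work well, while every Kronecker-type substitute is exponentially worse.

### 5.1 Exact order without preconditioning

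For $\mathbf M=\mathbf I$ and wide networks, Theorem 4 is tight.

> **Theorem 6.** Let $m\ge16L^2d$. With probability at least $1-1/L$, for all $\varepsilon$ with $e^{-L}\le\varepsilon\le(mL)^{-C}$,
> $$c\sqrt d\,\log^{\nu/2}(1/\varepsilon)\le\operatorname{rk}_\varepsilon(\mathbf H_O)\le C\sqrt d\,\log^{\nu/2}(1/\varepsilon).$$

At polynomial width and precision, the rank thus overstates the effective dimension quadratically, up to logarithms. This is separate from the square-root law of Singh et al. (2023), which concerns the growth of the rank with the width and is driven by $\mathbf H_F$.

## 6. Locality and Adaptivity

**Fully-connected networks.** There the blocks of K-FAC are exact, so $\mathbf J\mathbf M\mathbf J^\top$ is a sum of $L$ orthogonal projections. If $m\ge K$, then $\mathbf J_1$ is onto at generic weights. One of the projections is then the identity, and $\kappa\le L$. In a CNN with small filters, no single layer has direct access to all the pixels.

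**Adaptive preconditioners.** The subspace in Theorem 4 does not depend on $\mathbf M$, so changing the preconditioner at every step does not help.

**Corollary 7.** *In the situation of Theorem 5(a), consider the linearized residual dynamics $\mathbf r_{i+1}=\mathbf r_i-\mathbf J\mathbf M_i\mathbf J^\top\mathbf r_i$. Let the $\mathbf M_i$ be chosen from the class in any way, subject to the stability condition $\lambda_1\le2$. Then the component of $\mathbf r_i$ in a fixed subspace of dimension at least $Kd/2$ moves by at most $2e^{-cL/2}\|\mathbf r_0\|$ per step.*

*Proof.* Take $\mathcal E$ for $\varepsilon=e^{-cL}$. Stability gives $\|\mathbf r_i\|\le\|\mathbf r_0\|$. For a unit $\mathbf y\in\mathcal E$, the Cauchy–Schwarz inequality gives $|\mathbf y^\top\mathbf J\mathbf M_i\mathbf J^\top\mathbf r_i|\le\sqrt{2\varepsilon}\cdot\sqrt2\,\|\mathbf r_0\|$. ∎

## 7. Conclusion

In a random deep linear CNN, the rank $Kd$ measures the size of the dense factor that a preconditioner must contain. The number of directions that plain gradient descent can use is far smaller. Our results concern linear activations and Gaussian weights, and we have not optimized the constants. Three questions remain.

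(a) Is the bound (2) improvable at widths well below the thresholds?

(b) How do strides, pooling and nonlinearities move the thresholds?

(c) Can training leave the linearized regime and reach weights that are easier to precondition?

## A. Tools

### A.1 Geometric means

Let $\mu_S(f)$ be the exponential of the mean of $\log|f|$ over a cube $S$. On the whole torus this is the Mahler measure $\mu(f)$. We have $\mu_S(fg)=\mu_S(f)\mu_S(g)$ and $\mu_S(f)\le\|f\|_S$.

**Lemma 8.** *Let $f$ be a complex polynomial of degree at most $D$ in each variable.*

*(a) For every $R$-cube $S$, we have $\mu_S(f)\ge(CR)^{-\nu D}\|f\|$.*

*(b) Let $R\ge2$ and $|f|\le1$ on $\mathbb T^\nu$. If every $R$-cube contains a point where $|f|\ge e^{-\Lambda}$, then $\mu(f)\ge e^{-C(\Lambda+D/R)}$.*

*Proof.* (a) Over an arc of length $2\pi/R$, the mean of $\log|z-\beta|$ is at least $\log(1+|\beta|)-\log(CR)$. This is clear for $|\beta|\ge2$. Otherwise it holds because a disc of radius $\xi$ meets the circle in length at most $C\xi$.

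Factoring $f$ in one variable at a time now gives $\mu_S(f)\ge(CR)^{-\nu D}|f(\zeta)|$ for every $\zeta\in\mathbb T^\nu$. Choose $\zeta$ to maximize $|f|$.

(b) Put $\rho=1-1/R$. For $\zeta\in\mathbb T^\nu$, let $P_\zeta$ be the product Poisson kernel at $\rho\zeta$. On the circle, the modulus of a linear factor is a constant times $|1-\beta z|$ with $|\beta|\le1$. The Poisson integral of $\log|1-\beta z|$ is
$$\log|1-\beta\rho\zeta|\ge\log\rho+\log|1-\beta\zeta| .$$
Treating one variable at a time, we get
$$\int P_\zeta\log|f|\ \ge\ \log|f(\zeta)|+\nu D\log\rho .$$
Take $\zeta\in S$ with $|f(\zeta)|\ge e^{-\Lambda}$. We have $P_\zeta\ge cR^\nu$ on $S$ and $\log|f|\le0$ everywhere, so the left side is at most $c\log\mu_S(f)$. Average over the cubes. ∎

### A.2 Polynomials in Gaussian variables

We use Theorem 8 of Carbery & Wright (2001), with exponent $q=1$. It says that a nonzero real polynomial $P$ of degree at most $D$ in a Gaussian vector satisfies
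$$\Pr\big(|P|^{1/D}\le\xi\,\mathbb E|P|^{1/D}\big)\le C\xi\qquad(\xi>0),$$
with an absolute constant $C$.

**Lemma 9.** *Let $P$ be a nonzero real polynomial in $T$ independent nondegenerate Gaussian vectors, of degree at most $D$ in each. With probability at least $1-\tau$,*
$$\log|P|\ge\mathbb E\log|P|-CD\big(T+\log(1/\tau)\big).$$

*Proof.* For $T=1$, integrate the tail bound and use $\mathbb E|P|^{1/D}\ge\exp(\mathbb E\log|P|/D)$. This gives
$$\mathbb E\exp\Big(-\frac{\log|P|-\mathbb E\log|P|}{2D}\Big)\le C .$$
In general, let $Y_i$ be the expectation of $\log|P|$ given the first $i$ vectors. Apply the display to the $i$-th vector with all others fixed, and Jensen's inequality to the later vectors. The conditional expectation of $e^{-(Y_i-Y_{i-1})/2D}$, given the first $i-1$ vectors, is then at most $C$. So $\mathbb Ee^{-(Y_T-Y_0)/2D}\le C^T$, and Markov's inequality concludes. ∎

**Lemma 10.** *Let $P$ be a homogeneous polynomial map of degree $D$ from $\mathbb C^N$ to a complex Hilbert space. Let $\mathbf g,\mathbf g'$ be independent real $\mathcal N(0,\sigma^2\mathbf I)$ vectors, and let $\mathbf w=\mathbf g+i\mathbf g'$. For every orthogonal projection $\Pi$ of $\mathbb C^N$,*
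$$\mathbb E\log\|P(\mathbf g)\|\ge\mathbb E\log\|P(\Pi\mathbf w)\|-D\log2 .$$

*Proof.* The logarithm of the norm of a holomorphic map is subharmonic, so its mean on the unit circle is at least its value at $0$. We use this twice.

First take $\zeta\mapsto P\big((\mathbf w+\zeta\bar{\mathbf w})/2\big)$. At $\zeta=e^{2i\phi}$ its norm is $\|P(\mathbf g\cos\phi+\mathbf g'\sin\phi)\|$, which has the law of $\|P(\mathbf g)\|$. Hence $\mathbb E\log\|P(\mathbf g)\|\ge\mathbb E\log\|P(\mathbf w)\|-D\log2$.

Next take $\zeta\mapsto P\big(\Pi\mathbf w+\zeta(\mathbf I-\Pi)\mathbf w\big)$. For $|\zeta|=1$ the argument has the law of $\mathbf w$. Hence $\mathbb E\log\|P(\mathbf w)\|\ge\mathbb E\log\|P(\Pi\mathbf w)\|$. ∎

### A.3 Random contractions

Bhaskara et al. (2024) use random contractions to bound least singular values of Kronecker products. We need a statement of the same kind when only a small fraction of each factor is contracted.

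**Lemma 11.** *Let $k^\nu\le r\le N$, $N\ge4$ and $\tau\le N^{-2}$. Let $\mathbf Q,\mathbf Q'$ be independent $r\times N$ standard Gaussian matrices, acting on the first and second tensor factor respectively.*

*(a) Let $\mathcal Z\subseteq\mathbb R^N\otimes\mathbb R^A$ have dimension at most $r/k^\nu$. With probability at least $1-N^2\xi$, we have $\|\mathbf Qy\|\ge\xi\|y\|$ for all $y\in\mathcal Z$.*

*(b) Let $\mathcal K\subseteq\mathbb R^N\otimes\mathbb R^N\otimes\mathbb R^A$ have dimension less than $r^2/(3k^\nu)$. With probability at least $1-2N\tau$, we have $\max(\|\mathbf Qx\|,\|\mathbf Q'x\|)\ge\tau^{16}\|x\|$ for all $x\in\mathcal K$.*

*Proof.* (a) We have $\mathcal Z\subseteq Z\otimes\mathbb R^A$ for some $r$-dimensional $Z\subseteq\mathbb R^N$. On $Z$, the map $\mathbf Q$ is a square Gaussian matrix. If its least singular value is below $\xi$, then some column is within $\xi\sqrt r$ of the span of the others. This has probability at most $r^{3/2}\xi$.

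(b) Outside an event of probability $2\tau$, both matrices have Frobenius norm at most $1/\tau$. Put $\eta=\tau^{16}$. For $q\in\mathbb R^N$, let $T_q:\mathcal K\to\mathbb R^N\otimes\mathbb R^A$ contract the first factor with $q$. With $q_1,\dots,q_r$ the rows of $\mathbf Q$, define operators on $\mathcal K$ by
$$B_i=\eta^2\mathbf I+\sum_{h\le i}T_{q_h}^\top T_{q_h}.$$
Let $\mathcal T_i$ be the set of $q$ for which $T_qB_i^{-1/2}$ has at most $r/k^\nu$ singular values above $\eta^{-1/2}$.

*Some $\mathcal T_i$ is not too small.* If $q_{i+1}\notin\mathcal T_i$, then $\det B_{i+1}\ge\eta^{-r/k^\nu}\det B_i$. On the other hand,
$$\det B_r/\det B_0\le(1+\tau^{-2}\eta^{-2})^{\dim\mathcal K}\le\eta^{-3\dim\mathcal K}<\eta^{-r^2/k^\nu}.$$
So $q_{i+1}\in\mathcal T_i$ for some $i<r$. The set $\mathcal T_i$ depends only on the earlier rows. Hence, outside a further event of probability $r\tau$, some $\mathcal T_i$ has Gaussian measure at least $\tau$. Fix such $\mathbf Q$ and $i$.

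*Using $\mathbf Q'$.* For $q\in\mathcal T_i$, let $\mathcal Z_q$ be the span of the left singular vectors of $T_qB_i^{-1/2}$ with singular values above $\eta^{-1/2}$. Call $q$ *good* if $\|\mathbf Q'y\|\ge\tau^3\|y\|$ on $\mathcal Z_q$. By (a), each $q\in\mathcal T_i$ fails to be good with probability at most $\tau^2$. By Markov's inequality, with probability at least $1-2\tau$ the good vectors have measure at least $\tau/2$.

Now suppose that a unit $x\in\mathcal K$ has $\|\mathbf Qx\|,\|\mathbf Q'x\|\le\eta$. One fibre of $x$ along the first factor has norm at least $1/N\ge\tau$. So the set of $q$ with $\|T_qx\|\le\tau^2/4$ has measure less than $\tau/4$. The set of $q$ with $\|q\|>1/\tau$ has measure at most $\tau/4$. Pick a good $q$ outside both sets.

Since $\|B_i^{1/2}x\|^2\le2\eta^2$, we can write $T_qx=y+y'$ with $y\in\mathcal Z_q$ and $\|y'\|\le\sqrt{2\eta}$. Contractions of different factors commute, so $\|\mathbf Q'T_qx\|\le\eta/\tau$. Therefore
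$$\tau^3\|y\|\le\|\mathbf Q'y\|\le(\eta+\sqrt{2\eta})/\tau .$$
This gives $\|T_qx\|\le5\sqrt\eta\,\tau^{-4}=5\tau^4<\tau^2/4$, a contradiction. The total failure probability is at most $(r+4)\tau\le2N\tau$. ∎

## B. Structure of Towers

### B.1 Proof of Lemma 1

Let $\pi_h$ be the law of a sum of $h$ independent uniform points of $A$. Adding a layer $\mathbf W$ gives
$$\mathbb E\|(\mathbf W\mathbf u)_\alpha\|^2=k^{-\nu}\sum_{a\in A}\mathbb E\|\mathbf u_{\alpha-a}\|^2 ,$$
so $\mathbb E\|\mathbf u_\alpha\|^2=\pi_h(\alpha)$. By Hoeffding's inequality, $\pi_h$ gives mass at most $2\nu e^{-2w^2/(Lk^2)}$ to the set $|\alpha-\bar\alpha_h|\ge w$. Thus
$$\mathbb E\sum_\alpha\|\mathbf u_\alpha\|^2\exp\big(|\alpha-\bar\alpha_h|^2/(Lk^2)\big)\le C .$$
Apply Markov's inequality. ∎

### B.2 A single channel

**Lemma 12.** *Let $g$ be one entry of a tower of height at most $L$, and let $S$ be a cube. With probability at least $1-\tau$, we have $\mu_S(g)\ge e^{-2L/m}(mL)^{-C}$.*

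*Proof.* Fix $z\in\mathbb T^\nu$ and a complex unit vector $\mathbf y$. The entries of $\mathbf W(z)\mathbf y$ are independent, identically distributed, centred Gaussians in $\mathbb C=\mathbb R^2$, with second moment $1/m$. The squared norm of $b$ of them is therefore a convex combination of two copies of $\chi_b^2/m$. By convexity,
$$\mathbb E\|\mathbf W(z)\mathbf y\|^{-1/2}\le\Big(\frac m{m-2}\Big)^{1/4}\le e^{1/m},\qquad \mathbb E|(\mathbf W(z)\mathbf y)_1|^{-1/2}\le Cm^{1/4}.$$
Conditioning layer by layer gives $\mathbb E|g(z)|^{-1/2}\le Cm^{1/4}e^{L/m}$. By Jensen's inequality the same bound holds for $\mathbb E\,\mu_S(g)^{-1/2}$. Apply Markov's inequality. ∎

### B.3 Proof of Proposition 2

We write the proof for (ii). For (i), delete every factor that comes from $\mathbf v$ and let $\mathbf X$ be a row vector. Let $j\in\{1,2\}$ be the number of towers, and put $t=m^{j/\nu}$ and $\Lambda=\Lambda(t,R)$.

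The *volume* of a linear map is the product of its singular values. The volume of a list of polynomials is the square root of the Gram determinant of their coefficient vectors.

Put $r=\lfloor m/(k+1)\rfloor$ and $N=m+r$. Let $\mathbf u^+,\mathbf v^+$ be towers whose top layers have $N$ rows instead of $m$, still with variance $\sigma^2$. Consider
$$\Phi(\mathbf X)=(\mathbf v^+)^\top\mathbf X\,\mathbf u^+\in L^2(S),$$
where $\mathbf X$ may have complex coefficients. The domain has dimension $D=k^\nu N^j\asymp m^j$.

**Step 1: a sub-network of delay lines.** Given an integer $\Delta\ge1$, we describe $O(\Delta m^{1/\nu})$ layers in which most weights are zero. The other weights are independent circular complex Gaussians of variance $2\sigma^2$. These layers read only the first channel, and they multiply it by a vector $\mathbf f$ of $m$ polynomials.

There are stages $s=0,\dots,\bar s-1$, where $\bar s=\lceil\log_2m\rceil$. Stage $s$ starts with $b=2^s$ active channels and adds $b'=\min(b,m-b)$ more. It uses the variable $\omega=z_{1+(s\bmod\nu)}$ and has $\ell=\Delta2^{\lfloor s/\nu\rfloor}$ layers. On the active channels, its first layer and its remaining layers have the respective forms
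$$\begin{pmatrix}\mathbf G_{b\times b}\\ \omega\,\mathbf G_{b'\times b}\end{pmatrix},\qquad\begin{pmatrix}\mathbf G_{b\times b}&0\\0&\omega\,\mathbf G_{b'\times b'}\end{pmatrix},$$
with fresh Gaussian blocks of the indicated sizes.

By the end of the stage, the new channels have been shifted by $\omega^\ell$. Their exponents are then disjoint from those of the old channels, so the volumes of the two groups multiply. The final exponents lie in $\Delta\cdot\{0,\dots,B-1\}^\nu$, where $B=2^{\lceil\bar s/\nu\rceil}\le4m^{1/\nu}$.

The squared modulus of $\det\mathbf G_{b\times b}$ is a product of independent variables $\sigma^2\chi^2_{2i}$ for $1\le i\le b$. Hence
$$\mathbb E\log|\det\mathbf G_{b\times b}|\ge-Cb\log(em/b).$$
For a fixed independent list $\mathbf h$ of $b$ polynomials we also have
$$\mathbb E\log\operatorname{vol}(\mathbf G_{b'\times b}\mathbf h)\ge\frac{b'}b\,\mathbb E\log\operatorname{vol}(\mathbf G_{b\times b}\mathbf h).$$
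Indeed, the entries of $\mathbf G_{b\times b}\mathbf h$ are independent and identically distributed. So the expected log-distance of an entry from the span of its predecessors is nonincreasing in its index.

The function $x\log(em/x)$ increases on $(0,m]$. Stage $s$ therefore lowers the expected log-volume per active channel by at most $C\ell\log(em/2^s)$. Summing over the stages gives
$$\frac1m\mathbb E\log\operatorname{vol}(\mathbf f)\ge-C\Delta\sum_{s<\bar s}2^{s/\nu}\log\frac{em}{2^s}\ge-C\Delta m^{1/\nu}. \tag{3}$$
Each layer multiplies the expected squared norm by at most $2\sigma^2m\le1$, so also $\mathbb E\|\mathbf f\|^2\le1$.

**Step 2: the volume of $\Phi$.** Place the pattern of Step 1 directly below the top layer of each tower. Use $\Delta=k+2$ in $\mathbf u^+$ and $\Delta=(k+2)B$ in $\mathbf v^+$, and call the resulting vectors $\mathbf f_1,\mathbf f_2$. Choose $C_0$ so that at least one layer remains below each pattern. Condition on these bottom layers, and let $g_1,g_2$ be the first entries of their products.

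For the top layers we use a fixed $N\times m$ block-diagonal matrix $\mathbf W^*$. It has $r$ blocks of size $(k+2)\times(k+1)$, with $z_1$ on the diagonal and $-1$ just below it. An identity block covers the remaining channels. A left null vector of one of the $r$ blocks satisfies $y_{i+1}=z_1y_i$. So $\mathbf W^*$ has no nonzero left null vector of degree at most $k$ in $z_1$.

There are $O(t)$ unconditioned layers. The wedge product of the $D$ columns of $\Phi$ is homogeneous of degree $D$ in each of them, and its norm is $\operatorname{vol}\Phi$. Apply Lemma 10, projecting the middle layers onto their patterns and each top layer onto the line through $\mathbf W^*$. This lowers $\mathbb E\log\operatorname{vol}\Phi$ by at most $CDt$ relative to the projected network.

A projected top layer is $\gamma\mathbf W^*/\|\mathbf W^*\|$, where $\gamma$ is a complex Gaussian of variance $2\sigma^2$ and $\|\mathbf W^*\|^2\le2m$. Replacing it by $\mathbf W^*$ costs at most $CD\log m$ more. After these replacements, $\Phi$ is the composition
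$$\mathbf X\ \mapsto\ \mathbf Y=(\mathbf W^*)^\top\mathbf X\mathbf W^*\ \mapsto\ q=\mathbf f_2^\top\mathbf Y\mathbf f_1\ \mapsto\ g_1g_2q\in L^2(S).$$

- The first map is injective, by the property of $\mathbf W^*$ applied once on each side. It has an integer matrix, so its volume is at least $1$. Its image lies in the space of arrays of degree at most $k+1$ in each variable, which has dimension $D'=(k+2)^\nu m^j\le CD$.

- Our spacings give each exponent of $q$ a unique decomposition. So on that space, the second map is the Kronecker product of an identity with the coefficient matrices of the $\mathbf f_i$. Its log-volume is $\frac{D'}m\sum_i\log\operatorname{vol}(\mathbf f_i)$. Restricting it to a subspace lowers this by at most $D'\sum_i\max(0,\log\|\mathbf f_i\|)$. By (3), its expected contribution is at least $-CDt$.

- The polynomial $q$ has degree $O(t)$ in each variable. By Lemma 8(a), $\|g_1g_2q\|_S\ge\mu_S(g_1g_2)\,e^{-Ct\log(eR)}\|q\|$.

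Thus, for the original real network and conditionally on the bottom layers,
$$\mathbb E\log\operatorname{vol}\Phi\ge D\log\mu_S(g_1g_2)-CD\big(t\log(eR)+\log m\big).$$
The square of $\operatorname{vol}\Phi$ is a real polynomial of degree $2D$ in each unconditioned layer. Lemmas 9 and 12 now give $\operatorname{vol}\Phi\ge e^{-CD\Lambda}$ with probability at least $1-3\tau$.

**Step 3: few singular values are small.** The squared Frobenius norm of $\Phi$ has mean $k^\nu(N/m)^j\le C$. So with probability at least $1-\tau$, all singular values are at most $e^{C\Lambda}$. By Step 2, for any $C_1>0$, at most $CD/C_1$ of them lie below $e^{-C_1\Lambda}$.

Let $\mathcal K$ be the real span of the real and imaginary parts of the corresponding right singular vectors. Every real $x$ then satisfies
$$\|\Phi(x)\|_S\ge e^{-C_1\Lambda}\operatorname{dist}(x,\mathcal K). \tag{4}$$
Since $r\ge cm$, we can fix the constant $C_1$ so that $\dim\mathcal K<r^j/(3k^\nu)$.

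**Step 4: removing the added rows.** Draw $\mathbf Q,\mathbf Q'$ as in Lemma 11, independently of the weights. Let $\mathbf O,\mathbf O'$ be $N\times m$ matrices whose columns are orthonormal bases of their kernels. By rotation invariance of the top layers, $\mathbf u=\mathbf O^\top\mathbf u^+$ and $\mathbf v=\mathbf O'^\top\mathbf v^+$ are independent ordinary towers. It suffices to prove the claim for them.

For a filter matrix $\mathbf X$, put $x=\mathbf O'\mathbf X\mathbf O^\top$, and regard its column index as the first tensor factor. Then
$$\mathbf v^\top\mathbf X\mathbf u=\Phi(x),\qquad\|x\|=\|\mathbf X\|,\qquad\mathbf Qx=\mathbf Q'x=0 .$$
Let $x_0$ be the point of $\mathcal K$ nearest to $x$. Apply Lemma 11(b), or Lemma 11(a) with $\xi=\tau^{16}$ if $j=1$. With probability at least $1-Cm\tau$, for all $\mathbf X$,
$$\tau^{16}\|x_0\|\le\max(\|\mathbf Qx_0\|,\|\mathbf Q'x_0\|)\le\tau^{-1}\|x-x_0\| .$$
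Hence $\operatorname{dist}(x,\mathcal K)\ge\tau^{17}\|\mathbf X\|/2$. Since $\log(1/\tau)\le C\Lambda$, inequality (4) completes the proof. ∎

## C. Omitted Proofs

### C.1 Proof of Proposition 3

Surjectivity is the nonvanishing of some minor, so it suffices to exhibit one choice of weights.

A *path* is a map $\gamma:\{0,\dots,L\}\to\mathbb Z^\nu$ with $\gamma(0)=0$ and increments in $A$. Given a family $\mathcal P$ of paths, devote one channel to each pair of a path and an output. In layer $l$, this channel multiplies by $z^{\gamma(l)-\gamma(l-1)}$. It is connected to the input and to its own output, and to no other channel. By (1), for $1<l<L$ and each output, the range of $\mathbf J_l$ contains the unit vector of every pixel
$$\gamma(l-1)+a+\gamma'(L)-\gamma'(l),\qquad\gamma,\gamma'\in\mathcal P,\ a\in A. \tag{5}$$
Put $L_1=\lfloor L/3\rfloor$, and call $l$ *central* if $L_1<l\le L-L_1$. We build two families for $\nu=1$.

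*The family $\mathcal P_0$.* Take the eight paths whose increments are constant, equal to $0$ or $k-1$, on each of the three ranges of layers. Let $\gamma$ move and $\gamma'$ rest on the central range. As $l$ runs over the central layers, (5) covers
$$(k-1)iL_1+[0,(k-1)(L-2L_1)],\qquad i=0,1,2 .$$
These intervals cover $[0,n]$.

*The family $\mathcal P_1$.* Put $s=\lceil\sqrt n\rceil$. For each integer $y\in[0,n]$ that is less than $s$ or divisible by $s$, take the *early* path with $\gamma(l)=\min(y,l(k-1))$. Also take the *late* path with $\gamma(L)-\gamma(l)=\min(y,(L-l)(k-1))$. Add the complements $l(k-1)-\gamma(l)$ of all these paths. Then $|\mathcal P_1|=O(\sqrt L)$.

Fix any central $l$. Both $n_1=(l-1)(k-1)$ and $n_2=(L-l)(k-1)$ are at least $s$.

- A pixel $\alpha\le n_1+k-1$ equals $y+a+y'$ with $s\mid y$, $0\le y\le n_1$ and $0\le y'<s$. It is covered by an early and a late path.
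- For any other pixel, $n-\alpha=y'+y$ with $0\le y'<s$, $s\mid y$ and $0\le y\le n_2$. It is covered by the complements of an early and a late path, with $a=k-1$.

So with $\mathcal P_1$, each single central layer covers $[0,n]$.

For (a), take $\mathcal P=\mathcal P_0\times\mathcal P_1^{\nu-1}$, of size $O(L^{(\nu-1)/2})=O(\sqrt{d/L})$. For (b), take $\mathcal P=\mathcal P_1^\nu$, of size $O(\sqrt d)$. For (c), use one channel for each possible value of $\gamma(L-1)$. There are at most $d$ values, and $\mathbf u_L$ then lists all the corresponding monomials. Hence $\mathbf X\mapsto\mathbf X\mathbf u_L$ is onto. ∎

### C.2 Proof of Theorem 4

Put $\Lambda=t\log(eL/t)+L/m+\log(mL)$. If $t$ exceeds a small constant multiple of $L$, then (2) exceeds $Kd$ for large $C$, and $\mathcal E=0$ works. So assume $C_0t\le(L-1)/2$ and $t\le L/2$.

**Exceptional layers.** For the layerwise class only, set aside the first and last $l_0=\lceil C_0m^{1/\nu}\rceil$ layers. For $l\le l_0$, each $\mathbf J_l\mathbf X$ is $\mathbf V_{l_0}^\top$ times a vector of $m$ polynomials of degree at most $l_0(k-1)$ in each variable. The last layers are symmetric. The ranges of all these $\mathbf J_l$ therefore lie in one subspace $\mathcal F$ of dimension at most
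$$Cm\,l_0^\nu\le Cm^2=Ct^\nu .$$
For the other two classes, put $\mathcal F=0$.

**Atoms are localized.** Let $\Pi_w$ project onto the pixels with $|\alpha-\bar\alpha_L|>w$. We claim that, with probability at least $1-L^{-2}$,
$$\|\Pi_w\mathbf J_l\mathbf X\|\le e^{C\Lambda-cw^2/L}\,\|\mathbf J_l\mathbf X\| \tag{6}$$
for every $w\ge Ct$, every remaining layer and every possible atom of the class.

It suffices to treat each output separately. So consider $f=\mathbf v^\top\mathbf X\mathbf u$, with independent towers of heights $L-l$ and $l-1$. Assume that Lemma 1 holds for all the towers. In any term $\mathbf v_\beta^\top\mathbf X_a\mathbf u_\gamma$ that contributes to $\Pi_wf$, one of $\beta,\gamma$ is farther than $w/4$ from the centre of its tower. There are at most $Cd^2$ terms, so
$$\|\Pi_wf\|\le e^{C\Lambda-cw^2/L}\|\mathbf X\| . \tag{7}$$
Thus (6) follows whenever $\|f\|\ge e^{-C\Lambda}\|\mathbf X\|$.

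*Diagonal atoms.* Up to scale, $f=z^av_iu_{i'}$. Then $\|f\|\ge\mu(v_i)\mu(u_{i'})\ge e^{-C\Lambda}$, by Lemma 12 for all $O(mL)$ entries.

*Layerwise atoms.* Both towers have height at least $C_0m^{1/\nu}$, and the taller has height at least $(L-1)/2\ge C_0m^{2/\nu}$. Apply Proposition 2(ii) with $R=1$, transposing if necessary.

*Kronecker-type atoms.* Here $f=(\mathbf v^\top\mathbf b)(\mathbf a^\top\mathbf u)$. Put $R=\lceil L/t\rceil$. Apply Proposition 2(i) to every $R$-cube and every tower of height at least $C_0t$.

For such a tower and any unit $\mathbf a$, every cube contains a point where $|\mathbf a^\top\mathbf u|\ge e^{-C\Lambda}$. By Lemma 1, $|\mathbf a^\top\mathbf u|\le e^{C\Lambda}$ on the whole torus. Since $n/R\le Ct$, Lemma 8(b) gives
$$\mu(\mathbf a^\top\mathbf u)\ge e^{-C\Lambda}\|\mathbf a\|\quad\text{for all filter vectors }\mathbf a .$$
If both towers have height at least $C_0t$, then $\|f\|\ge\mu(f)\ge e^{-C\Lambda}\|\mathbf a\|\|\mathbf b\|$. This suffices, because $\|\mathbf X\|\le C\|\mathbf a\|\|\mathbf b\|$.

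Otherwise exactly one tower is shorter, say $\mathbf v$. Then $q=\mathbf v^\top\mathbf b$ has degree $O(t)$, and Lemma 8(a) gives
$$\|f\|\ge\mu(q)\,\mu(\mathbf a^\top\mathbf u)\ge e^{-C\Lambda}\|q\|\|\mathbf a\| .$$
The centre of $\mathbf u$ is within $O(t)$ of $\bar\alpha_L$. So for $w\ge Ct$, only coefficients of $\mathbf u$ farther than $w/2$ from its centre contribute to $\Pi_wf$. Thus (7) holds with $\|q\|\|\mathbf a\|$ in place of $\|\mathbf X\|$, and (6) follows again.

The total failure probability is at most $CL^{\nu+1}m\tau\le L^{-2}$, which proves the claim.

**Conclusion.** Choose $w=C\sqrt{L(\Lambda+\log(1/\varepsilon))}$, with $C$ so large that (6) applies and its factor is at most $\sqrt{\varepsilon/(Kd)}$. Let
$$\mathcal E=\operatorname{range}(\Pi_w)\cap\mathcal F^\perp .$$
Its codimension is at most $K(2w+1)^\nu+Ct^\nu$, which is bounded by (2).

For $\mathbf M$ in the class, write $\mathbf J\mathbf M\mathbf J^\top=\sum ff^\top$, where $f=\mathbf J_l\mathbf X$ runs over the images of the atoms. Let $\mathbf y\in\mathcal E$ be a unit vector. The exceptional layers contribute nothing to the quadratic form, so (6) gives
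$$\mathbf y^\top\mathbf J\mathbf M\mathbf J^\top\mathbf y\le\frac{\varepsilon}{Kd}\sum\|f\|^2=\frac\varepsilon{Kd}\operatorname{tr}(\mathbf J\mathbf M\mathbf J^\top)\le\varepsilon\lambda_1 .$$
The bound on $\operatorname{rk}_\varepsilon$ follows from the min-max principle. ∎

### C.3 Proof of Theorem 5

(a) Apply Theorem 4 with $\varepsilon=e^{-cL}$. Recall that $d\asymp L^\nu$. If $c$ is small and the lower bounds on $m$ and $L$ are large, then $t\le L$ and the bracket in (2) is an arbitrarily small multiple of $L$. So $\mathcal E$ has codimension at most $Kd/2$.

(b) The matrix $\mathbf J_l(\mathbf J_l^\top\mathbf J_l)^+\mathbf J_l^\top$ is an orthogonal projection. By Proposition 3(b), it is the identity for one $l$. That block alone gives $\kappa=1$, and the sum over all layers lies between $\mathbf I$ and $L\mathbf I$.

(c) K-FAC replaces $\mathbf J_l^\top\mathbf J_l$ by a Kronecker product $\widehat{\mathbf H}_l$ (Grosse & Martens, 2016; this is K-FAC-expand in Eschenhagen et al., 2023). One factor is $\sum_\beta\mathbf V_{l,\beta}\mathbf V_{l,\beta}^\top$, summed over the coefficients of $\mathbf V_l$. The other is the second moment of an input patch of layer $l$. For white inputs, the quadratic form of $\widehat{\mathbf H}_l$ is
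$$\mathbf X\mapsto\sum_\beta\|\mathbf V_{l,\beta}^\top\mathbf X\mathbf u_l\|^2 .$$
Since $\mathbf J_l\mathbf X=\sum_\beta z^\beta\mathbf V_{l,\beta}^\top\mathbf X\mathbf u_l$, the Cauchy–Schwarz inequality gives $\mathbf J_l^\top\mathbf J_l\preceq d\,\widehat{\mathbf H}_l$. Hence $\mathbf J_l\widehat{\mathbf H}_l^+\mathbf J_l^\top\preceq d\,\mathbf I$.

For $l=L$ there is only one $\beta$, so $\widehat{\mathbf H}_L=\mathbf J_L^\top\mathbf J_L$. By Proposition 3(c), $\mathbf J_L\widehat{\mathbf H}_L^+\mathbf J_L^\top=\mathbf I$. That block alone gives $\kappa=1$, and the sum over all layers lies between $\mathbf I$ and $Ld\,\mathbf I$. ∎

### C.4 Proof of Theorem 6

The upper bound is Theorem 4 with $t=1$.

For the lower bound, let $\mathbf U_l$ be the coefficient matrix of $\mathbf u_l$, with one column per pixel. Let $\mathbf C_l$ be the average, over $a\in A$, of $\mathbf U_l^\top\mathbf U_l$ with both indices shifted by $a$. Then $\mathbf C_1=\operatorname{diag}(\pi_1)$. Given the earlier layers, $\mathbf U_{l+1}$ has the law of $m^{-1/2}\mathbf G\,\mathbf C_l^{1/2}$, where $\mathbf G$ is an $m\times d$ standard Gaussian matrix.

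The least singular value of $\mathbf G$ is at least $\sqrt m-2\sqrt d$ with probability at least $1-e^{-d/2}$ (Davidson & Szarek, 2001, Theorem II.13). On that event, $\mathbf U_{l+1}^\top\mathbf U_{l+1}\succeq(1-1/L)\mathbf C_l$. Averaging shifts preserves this order. By induction, outside an event of probability $Le^{-d/2}\le1/(3L)$,
$$\mathbf J\mathbf J^\top\succeq\mathbf J_L\mathbf J_L^\top=k^\nu\,\mathbf I_K\otimes\mathbf C_L\succeq c\,\mathbf I_K\otimes\operatorname{diag}(\pi_L).$$
Also $\mathbb E\operatorname{tr}(\mathbf J\mathbf J^\top)=KLk^\nu$, so $\lambda_1\le CL^2$ outside an event of probability $1/(3L)$.

It remains to bound $\pi_L$ from below, one coordinate at a time. A sequence of $L$ uniform steps in $\{0,\dots,k-1\}$ has any given attainable empirical distribution $q$ with probability at least
$$(L+1)^{-k}\exp\Big(-Lk\sum_i(q_i-1/k)^2\Big).$$
This is Theorem 11.1.4 of Cover & Thomas (2006), with relative entropy bounded by the $\chi^2$ divergence. Starting from a balanced sequence, we reach any sum $x\in[0,n]$ with at most $|x-n/2|+k^2$ changes of one step by $\pm1$. Therefore every pixel satisfies
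$$\pi_L(\alpha)\ge L^{-C}\exp\big(-C|\alpha-\bar\alpha_L|^2/L\big).$$
For the stated range of $\varepsilon$, the quadratic form of $\mathbf J\mathbf J^\top$ thus exceeds $\varepsilon\lambda_1$ on unit vectors supported within $c\sqrt{L\log(1/\varepsilon)}$ of the centre. There are at least $c\sqrt d\,\log^{\nu/2}(1/\varepsilon)$ such pixels, and the min-max principle concludes. ∎
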